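# Empirical G-Wishart priors with more variables than observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical G-Wishart prior centers each graph-specific prior at the maximum likelihood estimator (MLE) for that graph. When the dimension $p$ exceeds the sample size $n$, it has been suggested that the prior simply be restricted to graphs whose MLE exists. We show that the resulting posterior breaks down as soon as $p-n$ exceeds a multiple of $\log n$, even under a polynomial penalty per edge. The cause is that, for typical Gaussian data, some graph has an MLE that exists but is doubly exponentially large in $p-n$. If the prior is restricted further, to graphs with empty $n$-core, there is a sharp transition at $p-n=\kappa_0n^{1/3}$, with $\kappa_0$ explicit. Truncating at $\gamma n^2$ edges restores the usual concentration rate for all polynomially large $p$ when $\gamma<1/2$, and does not when $\gamma>1/2$.

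## 1 Introduction

A Gaussian graphical model describes the dependence among $p$ variables through the zero pattern of a precision matrix $\Omega$. Many methods for learning this pattern score a graph $G$ by its maximized likelihood, less a penalty. The extended BIC of Foygel and Drton (2010) is one. The empirical G-Wishart posterior of Liu and Martin (2019) is essentially another, since its $G$-specific prior has its mode at the MLE $\hat\Omega_G$.

Liu and Martin prove a concentration rate when $p\ll n$, the true graph is decomposable, and the MLE is confined to a sieve. They regard the sieve as a technical device and recommend dropping it. For $p>n$, they suggest keeping only the graphs whose MLE exists, and anticipate a similar recovery theorem. This raises a question: *among the graphs for which the maximized likelihood is finite, how large does it get?*

To our knowledge, neither of the two relevant literatures addresses this. Consistency results for graph scores typically admit only decomposable or low-degree competitors (Giraud, 2008; Foygel and Drton, 2010; Lee and Cao, 2021; Niu et al., 2021). Work on maximum likelihood thresholds treats general graphs, but concerns the existence of the MLE and not its size (Buhl, 1993; Uhler, 2012; Ben-David, 2014; Gross and Sullivant, 2018; Bernstein et al., 2024).

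We show that existence gives very little control of size. With $k=p-n$, the consequences for the posterior are as follows.

| Support of the prior | Recovery | Breakdown |
|---|---|---|
| All graphs whose MLE exists | $k\le c\sqrt{\log n}$ | $k\ge K\log n$ |
| Graphs with empty $n$-core | $k\le(\kappa_0-\epsilon)n^{1/3}$ | $k\ge(\kappa_0+\epsilon)n^{1/3}$ |
| MLE exists, at most $\gamma n^2$ edges | $\gamma<1/2$ | $\gamma>1/2$ and $k\ge K\log n$ |

The main construction borrows repeated squaring from Khachiyan's example of a semidefinite program with only huge solutions; see Pataki and Touzov (2021). The closest result we know for matrix completion is Tanigawa's (2017) family with linear singularity degree, which uses exactly coincident vectors. Such examples depend on exact coincidences in the input, and these have probability zero in a Gaussian sample. Our new ingredient is a squaring mechanism that survives perturbations of the data of a fixed size.

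Section 2 specifies the model. Section 3 states the results for the posterior, and Section 4 the likelihood bounds behind them. Section 5 lists what remains open. Proofs are in the Appendix.

## 2 Model specification

### 2.1 Likelihood

Let $X$ be $n\times p$, with iid $\mathsf N_p(0,\Omega^{\star-1})$ rows and columns $x_1,\dots,x_p\in\mathbb R^n$. Put $S=X^\top X/n$. The likelihood is
$$L_n(\Omega)\propto\det(\Omega)^{n/2}\exp\{-\tfrac n2\operatorname{tr}(S\Omega)\}.$$
For a graph $G$ with $|G|$ edges, let $\mathcal P_G$ be the cone of positive definite matrices that vanish on the non-edges. Its dimension is $d_G=p+|G|$.

A *completion* is a symmetric matrix that agrees with $S$ on the diagonal and on the edges. The MLE $\hat\Omega_G$ exists if and only if some completion is positive definite. In that case $\hat\Sigma_G=\hat\Omega_G^{-1}$ is the positive definite completion of largest determinant (Dempster, 1972; Grone et al., 1984). Hence $\operatorname{tr}(S\Omega)=\operatorname{tr}(\hat\Sigma_G\Omega)$ on $\mathcal P_G$, and the maximized log-likelihood is a constant plus $n\Lambda_G/2$, where
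$$\Lambda_G=\log\det\hat\Omega_G.$$
The matrix $\hat\Sigma_G-S$ is supported on the non-edges, is positive definite on $\ker X$, and has entries bounded by $2\operatorname{tr}S$.

### 2.2 Prior

Let $\mathcal E_n$ be the data-dependent set of graphs whose MLE exists. Let $\mathcal D_n$ be the set of graphs with *empty $n$-core*, meaning that the vertices can be ordered so that each has at most $n-1$ later neighbors. Then $\mathcal D_n\subseteq\mathcal E_n$ almost surely (Gross and Sullivant, 2018, Theorem 3.7). Every graph with fewer than $n(n+1)/2$ edges lies in $\mathcal D_n$.

For a support $\mathcal G_n\subseteq\mathcal E_n$, take $\pi(G)\propto e^{-\tau_n|G|}$ on $\mathcal G_n$. Given $G$, the empirical prior $\mathsf W_G(\delta,(\delta-2)\hat\Sigma_G)$ has density proportional to $e^{-t_0\phi_G}$ on $\mathcal P_G$, where $t_0=(\delta-2)/2$ and
$$\phi_G(\Omega)=\operatorname{tr}(\hat\Sigma_G\Omega)-\log\det(\hat\Sigma_G\Omega)-p.$$
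The function $\phi_G$ is convex and nonnegative, and vanishes at $\hat\Omega_G$.

### 2.3 Posterior

Updating with $L_n^\alpha$ gives a posterior $\Pi^n$ for $(G,\Omega)$. Given $G$, its density is proportional to $e^{-t_1\phi_G}$, where $t_1=t_0+\alpha n/2$. Write
$$r(\Omega)=\log\frac{L_n(\Omega)}{L_n(\Omega^\star)},\qquad Z_G(t)=\int_{\mathcal P_G}e^{-t\phi_G(\Omega)}\,d\Omega.$$
The marginal posterior of $G\in\mathcal G_n$ is proportional to
$$w(G)=\exp\{-\tau_n|G|+\alpha r(\hat\Omega_G)\}\,Z_G(t_1)/Z_G(t_0).$$

## 3 Posterior concentration properties

### 3.1 Setup and assumptions

Throughout, $\delta>2$ and $\alpha\in(0,1]$ are fixed, $k=p-n$, and $G^\star$ is the graph of $\Omega^\star$. We do not assume that $G^\star$ is decomposable.

**Assumption 1.** $n<p\le n^B$ for a constant $B$, and $|G^\star|=o(n^2)$.

**Assumption 2.** The eigenvalues of $\Omega^\star$ lie in $[\lambda_0,\lambda_0^{-1}]$ for a constant $\lambda_0\in(0,1)$.

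**Condition P.** $\tau_n=a\log p$ for a constant $a>26$.

Both assumptions are in force unless stated otherwise. Positive constants $c,C$ depend only on the fixed parameters and may change from line to line. "With high probability" (w.h.p.) means with probability tending to one.

Let $d^\star=p+|G^\star|$ and $\varepsilon_n^2=d^\star\log p/n$. As $\varepsilon_n$ is unbounded when $p>n$, we measure error by
$$\rho(\Omega)=-\log\int\sqrt{p_\Omega\, p_{\Omega^\star}}=\tfrac12\log\det\tfrac{\Omega+\Omega^\star}2-\tfrac14\log\det(\Omega\Omega^\star).$$
This is the transform of Hellinger distance that Liu and Martin's proof controls. We say that the posterior *recovers* if, for some constant $M$,
$$\Pi^n\{\rho(\Omega)\le M\varepsilon_n^2,\ |G|\le Md^\star\}\to1\quad\text{in probability}.$$
It *breaks down* if $\Pi^n\{\rho(\Omega)\ge cp\log n\}\to1$ in probability. Note that $p\log n\gg\varepsilon_n^2$, and that the data-free guess $\Omega=I$ has $\rho=O(p)$.

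### 3.2 Recovery and breakdown

We begin with the support proposed by Liu and Martin.

**Theorem 1.** *Let $\mathcal G_n=\mathcal E_n$. There are constants $c,K>0$ such that the following hold.*

*(a) Under Condition P, the posterior recovers if $k\le c\sqrt{\log n}$.*

*(b) If $k\ge K\log n$ and $3\log p\le\tau_n\le n^B$, the posterior breaks down. Moreover,*
$$\Pi^n\{\lambda_{\max}(\Omega)\ge\exp(e^{ck})\}\to1\quad\text{in probability}.$$

*Proof.* See Appendix A.1.

One might instead admit only graphs whose MLE exists almost surely. The next theorem shows that this also fails, and locates the transition exactly for $\mathcal D_n$.

**Theorem 2.** *Assume Condition P and put*
$$\kappa_0=\Big\{\frac{9(a+1)}{2\alpha}\Big\}^{1/3}.$$

*(a) If $\mathcal G_n=\mathcal D_n$ and $k\le\kappa n^{1/3}$ for a fixed $\kappa<\kappa_0$, the posterior recovers.*

*(b) If $\mathcal D_n\subseteq\mathcal G_n\subseteq\mathcal E_n$ and $k\ge\kappa n^{1/3}$ for a fixed $\kappa>\kappa_0$, the posterior breaks down at $\Omega^\star=I$.*

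*Proof.* See Appendix A.1.

### 3.3 Truncating the graph size

A generous cap on the number of edges repairs the method, without knowledge of $|G^\star|$.

**Theorem 3.** *Let $\mathcal G_n=\{G\in\mathcal E_n:|G|\le\gamma n^2\}$, with $\gamma>0$ fixed, and assume Condition P.*

*(a) If $\gamma<1/2$ and $a>26+12/(1-\sqrt{2\gamma})$, the posterior recovers.*

*(b) If $\gamma>1/2$ and $k\ge K\log n$ for a large enough constant $K$, it breaks down, whatever the value of $a$.*

*Proof.* See Appendix A.1.

### 3.4 Technical remarks

Liu and Martin's theorems use a sieve and assume $p\ll n$, so they are unaffected. Our results concern the posterior itself, and a sampler started among sparse graphs may never reach the offending ones. The constant 26 has not been optimized.

For computation, Liu and Martin replace $Z_G(t_1)/Z_G(t_0)$ by its Laplace approximation $(t_0/t_1)^{d_G/2}$. This halves the term $d_G\log n$ in (1) below. The proof of Theorem 2 then puts the transition for the approximate graph posterior at $\kappa^3=9(a+\frac12)/(2\alpha)$. Between the two constants, at $\Omega^\star=I$, the exact posterior selects sparse graphs and its approximation selects nearly complete ones.

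The difficulty is not specific to Bayesian scores. By Theorem 4(a) and Lemma 2, when $k\ge K\log n$ the extended BIC optimized over $\mathcal E_n$ w.h.p. selects at least $\{\frac12-o(1)\}n^2$ edges.

## 4 Size of the maximized likelihood

The next two theorems involve no prior. Part (a) of the first needs only Assumption 2, so it also applies with $n=13$ and $p\to\infty$.

**Theorem 4.** *(a) Let $p>n\ge13$. With probability at least $1-Ce^{-ck}$, for each integer $1\le J\le ck$ there is a $G\in\mathcal E_n$, with at most $n+CJ$ non-isolated vertices, such that*
$$\lambda_{\max}(\hat\Omega_G)\ge\exp(2^J)/(Cp),\qquad \Lambda_G\ge2^J-Cp.$$

*(b) If $k\le\log n$, then w.h.p. $\max_{G\in\mathcal E_n}\Lambda_G\le Cn+e^{Ck^2}\log n$.*

*Proof.* See Appendices A.2 and A.3.

On $\mathcal D_n$ the growth is only cubic in $k$. There the likelihood is inflated by choosing, from exponentially many candidates, a chain of nearly perfect regressions whose effects multiply.

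**Theorem 5.** *If $k\le\{\kappa+o(1)\}n^{1/3}$ for a fixed $\kappa>0$, then*
$$\max_{G\in\mathcal D_n}\Lambda_G\le\{\tfrac29\kappa^3+o_P(1)\}\,n\log n.$$
*Equality holds if $k\sim\kappa n^{1/3}$ and $\Omega^\star=I$.*

*Proof.* See Appendices A.4 and A.5.

## 5 Concluding remarks

When $p>n$, checking that the MLE exists does not make an MLE-centered prior safe, while truncating a little below $n^2/2$ edges does.

Two gaps remain. For $\mathcal E_n$, we have placed the transition between $\sqrt{\log n}$ and $\log n$ but have not determined its order. For the class of all graphs whose MLE exists almost surely, we have shown failure beyond $\kappa_0n^{1/3}$, but sharpness is proved only for its subclass $\mathcal D_n$.

## Appendix A: Proofs of the theorems

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Four elementary facts are used repeatedly.

- **(F1)** With probability at least $1-Ce^{-cp}$, $\operatorname{tr}S\le Cp$ and $\|X\|\le C\sqrt p$.
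- **(F2)** If $i\notin A$ and $|A|<n$, then $\operatorname{dist}(x_i,\operatorname{span}x_A)^2\sim s^2\chi^2_{n-|A|}$ for a constant $s^2\ge\lambda_0$. Also, the least singular value of a matrix with $m$ columns is at least $m^{-1/2}$ times the least distance from a column to the span of the others.
- **(F3)** A Gaussian vector with covariance at least $\lambda_0I$ can be written as $m+\sqrt{\lambda_0}\,g$, with $m$ Gaussian and $g$ an independent standard Gaussian vector.
- **(F4)** If $p\le2n$, then w.h.p. $\det S_{AA}\ge e^{-Cn}$ for every $A$ of size $n$.

For (F4), the Bartlett decomposition and $\mathsf E(\chi_j^2)^{-1/4}\le Cj^{-1/4}$ give $\mathsf E(\det S_{AA})^{-1/4}\le C^n$. Now apply Markov's inequality to the at most $4^n$ sets.

### A.1 Proofs of Theorems 1–3

We use four lemmas, proved in Appendix B.

**Lemma 1.** *For $G\in\mathcal E_n$ and $d=d_G$,*
$$(t_0/t_1)^d\le\frac{Z_G(t_1)}{Z_G(t_0)}\le\min\{1,\ (t_0/t_1)^d\,2^{d+pt_1}\},\qquad \Pi^n(\phi_G>4d/t_1\mid G)\le e^{-d}.$$

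By (F1), $r(\hat\Omega_G)=n\Lambda_G/2+O(np)$. So w.h.p., uniformly over $\mathcal E_n$,
$$\log w(G)=\tfrac{\alpha n}2\Lambda_G-\tau_n|G|-d_G\log n+O(d_G+np).\tag{1}$$

For fixed $\epsilon\in(0,1)$, let $\mathcal S_\epsilon=\{G:|G|\le(1-\epsilon)^2n^2/2\}$.

**Lemma 2.** *W.h.p., $\|\hat\Omega_G\|_F\le p^b$ for all $G\in\mathcal S_\epsilon$, where $b=6+6/\epsilon$. If $p\le2n$, one may take $b=6$.*

**Lemma 3.** *Let $\tau_n=a\log p$ with $a>2b+14$, and let $G^\star\in\mathcal G_n$. If w.h.p. $\sum_{G\in\mathcal G_n\setminus\mathcal S_\epsilon}w(G)\le e^{-cn^2\log n}$, the posterior recovers.*

**Lemma 4.** *Let $\tau_n\ge3\log p$ and $R/p\to\infty$. If w.h.p. some $G_0\in\mathcal G_n$ has $\log w(G_0)\ge nR$, then $\Pi^n\{\log\det\Omega\ge R/2,\ \rho(\Omega)\ge R/9\}\to1$ in probability.*

*Recovery.* Theorem 3(a) is Lemma 3 with $\epsilon=1-\sqrt{2\gamma}$.

In the other two cases $p\sim n$, so $b=6$ and there are $e^{O(n^2)}$ graphs. It therefore suffices to show that $\log w(G)\le-cn^2\log n$ on $\mathcal G_n\setminus\mathcal S_\epsilon$. For Theorem 1(a), Theorem 4(b) gives $\Lambda_G\le Cn$, and (1) applies with $\epsilon=1/2$. For Theorem 2(a), Theorem 5 and (1) give
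$$\log w(G)\le\Big\{\frac{\alpha\kappa^3}9-\frac{(a+1)(1-\epsilon)^2}2+o_P(1)\Big\}n^2\log n.$$
The constant in braces is negative for small $\epsilon$.

*Theorems 1(b) and 3(b).* The graph $G_0$ of Theorem 4(a) has $\log w(G_0)\ge\alpha n2^{J-1}-n^{3B+1}$. If $J\ge C\log n$, Lemma 4 applies with $R=2^{J/2}\ge p^2$.

For Theorem 1(b), take $J=\lfloor ck\rfloor$ and use $\log\lambda_{\max}(\Omega)\ge p^{-1}\log\det\Omega$. For Theorem 3(b), take $J=\lceil C\log n\rceil$, so that $|G_0|\le n^2/2+O(n\log n)$.

*Theorem 2(b).* Isolated vertices add $-\sum\log S_{ii}\ge-Cp$ to $\Lambda_G$, so we may work with a subset of the variables. If $p\le2n$, apply Theorem 5 to $n+\lceil\kappa n^{1/3}\rceil$ of them. By (1), the resulting graph has
$$\log w(G_0)\ge\Big\{\frac{\alpha\kappa^3}9-\frac{a+1}2+o_P(1)\Big\}n^2\log n\ge cnp\log n.$$

If $p>2n$, form $\lfloor p/2n\rfloor$ disjoint groups of $2n$ variables. For any fixed $A$, Theorem 5 shows that each group w.h.p. carries a graph with empty $n$-core, at most $n^2$ edges and $\Lambda\ge An\log n$. By Markov's inequality, w.h.p. at least half of the groups do. For large $A$, the union $G_0$ of these graphs again has $\log w(G_0)\ge cnp\log n$.

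In both cases, apply Lemma 4 with $R=cp\log n$. ∎

### A.2 Proof of Theorem 4(a)

We build a system of inequalities that forces repeated squaring, and then find a graph that imposes this system on $\hat\Sigma_G-S$.

**Step 1: a stable squaring device.** Let $W$ be the disjoint union of pairs $f_0,\dots,f_{J+1}$ and $J$ *cells*. Each cell has seven vertices, called $u_0,u_1,u_2,v_0,v_1,v_2,h$. For $1\le j\le J$, let $W_j$ consist of $f_0$, $f_j$, $f_{j+1}$ and cell $j$, so that $|W_j|=13$.

The *free pairs* are $f_0,\dots,f_{J+1}$ and, in each cell, the pair $u_1h$ and all pairs not containing $h$. In each cell, $u_0u_1$, $u_0u_2$, $v_0v_1$ and $v_0v_2$ are called *short*.

The unknown is a symmetric matrix $Y$, indexed by $W$ and supported on the free pairs. A *constraint* $(N,U)$ consists of a subset $N$ of some $W_j$ and a subspace $U\subseteq\mathbb R^N$. It requires $z^\top Yz>0$ for all nonzero $z\in U$. A *$\theta$-perturbation* replaces $U$ by a subspace of $\mathbb R^N$ of the same dimension whose orthogonal projection is within $\theta$ of that of $U$.

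In each cell, impose four constraints, on the sets
$$N_1=\{u_1,u_2;\,v_0,v_1,h\},\quad N_2=\{u_1,u_2;\,v_0,v_2\},\quad N_3=\{v_1,v_2;\,u_0,u_1\},\quad N_4=\{v_1,v_2;\,u_0,u_2\}.$$
The spaces $U_2,U_3,U_4$ consist of the vectors with coordinate sum zero, and
$$U_1=\operatorname{span}\{e_{u_1}-e_{v_0},\ e_{u_2}-e_{v_0},\ e_{v_1}-e_{v_0}-e_h\}.$$

**Lemma 5.** *There are absolute constants $\theta>0$ and $K_0\ge1$ such that the following hold after any $\theta$-perturbations of these four constraints.*

*(i) Let $Y$ be a solution. Let $t$ and $s$ be the maxima of $|Y_e|$ over the short pairs and over all pairs of the cell, respectively. Then $Y_{u_1h}^2\le K_0ts$. Also, the perturbed $U_2$ contains a vector $\zeta$ with $|\zeta|\ge1$ and $\zeta^\top Y\zeta\le4t$.*

*(ii) For all $t>0$ and $y\in\mathbb R$, some solution has all its short entries equal to $-t$ and $Y_{u_1h}=y$.*

*Proof.* See Appendix B.5.

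**Step 2: chaining the cells.** Let $e=\{i,i'\}$ and $f=\{l,l'\}$ be disjoint free pairs in one $W_j$, with $f$ among $f_0,\dots,f_{J+1}$. No other free pair lies in $e\cup f$. So the line spanned by $z\in\mathbb R^{e\cup f}$ imposes
$$z_iz_{i'}Y_e+z_lz_{l'}Y_f>0.$$
Thus every strict homogeneous inequality between $Y_e$ and $Y_f$ with nonzero coefficients is a constraint.

Write $y_j=Y_{f_j}$. Impose $y_1>100K_0y_0$ and, in cell $j$,
$$\pm Y_e<y_0\ \ (e\text{ short}),\qquad Y_{u_1h}>y_j,\qquad \pm Y_e<y_{j+1}\ \ (e\text{ free}).$$
After decreasing $\theta$, a $\theta$-perturbation multiplies each right-hand side by a factor in $(1/2,2)$.

Every perturbed system has a solution. Take $y_0=1$ and $y_1=200K_0$. Then, for $j=1,\dots,J$, solve cell $j$ by Lemma 5(ii) with $t=1/2$ and $y=2y_j$, and choose $y_{j+1}$ large.

In any solution all the $y_j$ are positive, and Lemma 5(i) gives $y_j^2\le16K_0y_0y_{j+1}$. So the ratios $R_j=y_j/(16K_0y_0)$ satisfy $R_1>3$ and $R_{j+1}\ge R_j^2$. For the vector $\zeta$ of any cell, it follows that
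$$\zeta^\top Y\zeta\le8y_0\le\tfrac12\,y_{J+1}\exp(-2^J).\tag{2}$$

**Step 3: finding the system in the data.** Let $Q$ be the first $n-13$ variables. For $i\notin Q$, let $\bar x_i\in\mathbb R^{13}$ be the projection of $x_i$ onto $(\operatorname{span}x_Q)^\perp$, in an orthonormal basis determined by $x_Q$.

Label $W$ with $1,\dots,13$ so that each $W_j$ receives every label. This can be done with all cells labeled alike and with the labels of $f_j$, $j\ge1$, depending only on the parity of $j$. The labels identify each $\mathbb R^N$ with a coordinate subspace of $\mathbb R^{13}$.

Give each vertex of $W$ a *target*, namely the coordinate vector of its label. For each constraint $(N,U)$, introduce a set $P$ of new vertices whose targets form a fixed basis of $U\oplus(\mathbb R^N)^\perp$. There are $O(J)$ vertices in all, and their targets come from a fixed finite list.

Suppose these vertices are identified with distinct variables outside $Q$, with each $\bar x_i$ within $\theta'$ of its target. At the targets, the map
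$$\mathbb R^N\to\mathbb R^{13}/\operatorname{span}\bar x_P,\qquad z\mapsto\textstyle\sum_{i\in N}z_i\bar x_i,$$
is onto and has kernel $U$. Hence, for a small absolute constant $\theta'$, its actual kernel $U'$ is a $\theta$-perturbation of $U$. Also, each family $x_{Q\cup W_j}$ and $x_{Q\cup P}$ is linearly independent. Therefore restriction to $N$ is a bijection from the linear relations among $x_{Q\cup N\cup P}$ onto $U'$.

We now check that such variables exist. Given $x_Q$, the $13\times(k+13)$ matrix $(\bar x_i)$ has iid centered Gaussian rows, whose covariance has eigenvalues in $[\lambda_0,\lambda_0^{-1}]$. By (F3), write $\bar x_i=m_i+\sqrt{\lambda_0}\,g_i$. With probability at least $1-Ce^{-ck}$ we have $\sum|m_i|^2\le Ck$, so half of the $m_i$ are bounded by a constant. Given the $m_i$, the corresponding $\bar x_i$ fall independently into any given target ball, each with probability at least $c$. By Chernoff's bound, with probability at least $1-Ce^{-ck}$ every target ball contains $ck$ of them. For $J\le c'k$, distinct variables can then be chosen greedily.

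**Step 4: the graph.** Make each $Q\cup W_j$, and then each $Q\cup N\cup P$, a clique. Leave all other vertices isolated. In this order the sets have the running intersection property, so the resulting graph $\tilde G$ is chordal. Let $G$ be $\tilde G$ with the free pairs deleted.

Let $Y$ solve the perturbed system $\{(N,U')\}$, and extend it by zero. On each listed clique, $S$ is positive semidefinite and $Y$ is positive definite on its kernel. So for small $\eta>0$, the matrix $S+\eta Y$ is positive definite on every clique of $\tilde G$. A partial matrix on a chordal graph with this property has a positive definite completion (Grone et al., 1984). That completion agrees with $S$ on the diagonal and on $G$, so $G\in\mathcal E_n$.

Now let $Y$ consist of the entries of $\hat\Sigma_G-S$ on the free pairs. If $z\in U'$ extends to the linear relation $\tilde z$, then
$$z^\top Yz=\tilde z^\top\hat\Sigma_G\tilde z\ge\lambda_{\min}(\hat\Sigma_G)|z|^2.$$
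So this $Y$ solves the perturbed system, and (2) gives
$$\lambda_{\min}(\hat\Sigma_G)\le\operatorname{tr}(S)\exp(-2^J).$$
The other eigenvalues sum to at most $\operatorname{tr}S\le Cp$, so their product is at most $C^p$. Both claims follow. ∎

### A.3 Proof of Theorem 4(b)

Following Porkolab and Khachiyan (1997), we use quantifier elimination. Two published results are needed.

- *Renegar (1992, Theorem 1.2).* Consider a formula with $m$ existentially quantified variables and $l$ free variables. Suppose it is built from two polynomials of degree at most 6, with integer coefficients of bit length at most $L$. Then it is equivalent to a Boolean combination of sign conditions on at most $e^{Clm}$ integer polynomials, of degree at most $e^{Cm}$ and bit length at most $(L+l)e^{Cm}$.
- *Carbery and Wright (2001, Theorem 8).* A nonzero polynomial $q$ of degree at most $D$ in a nondegenerate Gaussian vector satisfies $\mathsf P(|q|\le s^D\|q\|_{L^2})\le CDs$.

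The space $\Omega^{\star-1/2}\ker X$ is uniformly distributed. We may therefore realize $\ker X$ as the column space of a $p\times k$ matrix $V$ with iid $\mathsf N_p(0,\Omega^\star)$ columns. This is the Gale representation familiar in rigidity theory (Alfakih, 2007). For a set $F$ of pairs, define
$$\eta_F=\max\{\lambda_{\min}(V^\top YV):\ Y\text{ symmetric and supported on }F,\ \|Y\|_F\le1\}.$$
If $G\in\mathcal E_n$, then $\eta_F>0$ for the set $F$ of its non-edges. The matrices $V^\top YV$ lie in a space of dimension $k(k+1)/2$, so the same holds for a subset $F$ of at most that size.

We claim that w.h.p., for all $F$ with $|F|\le k(k+1)/2$,
$$\eta_F>0\quad\Longrightarrow\quad\eta_F\ge\exp(-e^{Ck^2}\log n).\tag{3}$$
The statement $\eta\le\eta_F$ is equivalent to
$$\exists\,Y,H:\quad\|Y\|_F^2\le1,\qquad\|V^\top YV-\eta I-HH^\top\|_F^2=0.$$
Here $m\le2k^2$ and $l\le3k^3$, since only rows of $V$ that meet $F$ appear. Elimination yields at most $e^{Ck^5}$ polynomials, with degrees and bit lengths at most $D=e^{Ck^2}$.

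The truth value changes at $\eta=\eta_F$. So $\eta_F$ is a root of one of the nonzero polynomials, say $\sum_{i\ge i_0}q_i(V)\eta^i$ with $q_{i_0}\not\equiv0$. W.h.p. all entries of $V$ are at most $n$ in absolute value. If $0<\eta_F\le1$, it follows that
$$|q_{i_0}(V)|\le\eta_F\sum_i|q_i(V)|\le\eta_F\,n^{CD}.$$

Any nonzero integer polynomial $q$ of degree at most $D$ has $\|q(V)\|_{L^2}\ge\lambda_0^{D/2}$. To see this, use (F3), condition on $m$, and consider a Hermite coefficient of top degree. Now apply the Carbery–Wright inequality with $s=n^{-Ck^5}$, and take a union bound over the at most $p^{k(k+1)}$ sets $F$ and all their nonzero coefficient polynomials. This gives $|q_{i_0}(V)|\ge n^{-Ck^5D}$, which proves (3).

Take $Y$ attaining $\eta_F$, and put $\eta=\eta_F/\|V\|^2\le1$. Let $\Pi$ be the projection onto $\ker X$. Since $\|Y\|\le1$,
$$Y\succeq\tfrac\eta2\Pi-\tfrac3\eta(I-\Pi).$$
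Let $\sigma$ be the least nonzero eigenvalue of $S$. By (F2), applied to any fixed $n$ columns, $\sigma\ge n^{-5}$ w.h.p. The matrix $S+\frac{\sigma\eta}6Y$ is a completion, and
$$S+\tfrac{\sigma\eta}6Y\succeq\tfrac12S+\tfrac{\sigma\eta^2}{12}\Pi.$$
The nonzero eigenvalues of $S$ have product at least $e^{-Cn}$, by Cauchy–Binet and (F4). As $\hat\Sigma_G$ maximizes the determinant, $\Lambda_G\le Cn+k\log\{12/(\sigma\eta^2)\}$. Now use (3). ∎

### A.4 Proof of Theorem 5: upper bound

Adding edges within $\mathcal D_n$ cannot decrease $\Lambda_G$. So, after reordering, we may assume that the last $n$ vertices form a clique $A$ and that each $i\le k$ has exactly $n-1$ later neighbors. Let $A_i$ consist of $i$ and those neighbors, and write $\hat\Omega_G=(\omega_{ij})$. Jacobi's identity, Hadamard's inequality and (F4) give
$$\Lambda_G\le\sum_{j\le k}\log\omega_{jj}-\log\det S_{AA}\le\sum_{j\le k}\log\omega_{jj}+Cn.\tag{4}$$

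*Reduction to paths.* For $j\in A_i$, let $D_{ij}=\operatorname{dist}(x_j,\operatorname{span}x_{A_i\setminus j})$. There are at most $p^{k+1}$ such distances over all graphs. By (F2), w.h.p. they all satisfy $p/D_{ij}\le H:=p^{k+3}$. Put
$$m_i=\max\{H,\ \max_{l<i}|\omega_{li}|\}.$$

Since $\operatorname{tr}(S\hat\Omega_G)=p$, we have $|\sum_l\omega_{il}x_l|^2\le np\,\omega_{ii}$. Project this sum orthogonally to $x_{A_i\setminus j}$ and use $k\|X\|\le p$. This gives
$$|\omega_{ij}|\,D_{ij}\le p(\sqrt{\omega_{ii}}+m_i),\qquad j\in A_i.$$
Taking $j=i$ shows that $\sqrt{\omega_{ii}}\le2m_i$, so $|\omega_{ij}|\le3pm_i/D_{ij}$. Iterating, each $j\le k$ has a path $i_0<\dots<i_L=j$, with $L\ge0$ and $i_{s+1}\in A_{i_s}$, such that
$$\omega_{jj}\le3H^2\prod_{s<L}\frac{3p}{D_{i_si_{s+1}}}.\tag{5}$$

*One path.* Fix a path and its sets $A_{i_s}$. Let $\nu_s$ be a unit normal to $x_{A_{i_s}\setminus i_s}$. Let $P_s$ be the projection onto the plane orthogonal to $x_{A_{i_s}\setminus\{i_s,i_{s+1}\}}$. Computing the area of a parallelogram in that plane in two ways gives
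$$D_{i_si_{s+1}}\,|P_sx_{i_s}|=|\langle\nu_s,x_{i_s}\rangle|\,|P_sx_{i_{s+1}}|.$$
Hence $\prod_{s<L}D_{i_si_{s+1}}\ge\|X\|^{-L}\prod_{s\le L}F_s$, where
$$F_s=|\langle\nu_s,x_{i_s}\rangle|\,|P_{s-1}x_{i_s}|$$
and the undefined factors at $s=0$ and $s=L$ are omitted.

Neither $\nu_s$ nor $P_{s-1}$ involves $x_{i_0},\dots,x_{i_s}$. The range of $P_{s-1}$ contains a unit vector $\nu'\perp\nu_s$, so $F_s\ge|\langle\nu_s,x_{i_s}\rangle\langle\nu',x_{i_s}\rangle|$. Use (F3) to make the columns conditionally independent and isotropic, and integrate out $x_{i_0},x_{i_1},\dots$ in turn. For each fixed $\theta\in(0,1)$, this gives $\mathsf E\prod_sF_s^{-\theta}\le C_\theta^{k}$.

*All paths.* The complement of $A_i$ consists of the earlier vertices and $k-i+1$ others. So the paths ending at position $j$, together with their sets, number at most $(2p)^k\prod_{i\le j}\binom p{k-i+1}$. By Markov's inequality and (5), w.h.p.,
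$$\log\omega_{jj}\le\theta^{-1}\sum_{i\le j}\log\binom p{k-i+1}+O(k\log n)$$
for all $G$ and $j$. Substituting in (4),
$$\Lambda_G\le\theta^{-1}\sum_{l\le k}l^2\log\frac{ep}l+O(n)\le\Big\{\frac{2\kappa^3}{9\theta}+o(1)\Big\}n\log n.$$
Let $\theta\uparrow1$. ∎

### A.5 Proof of Theorem 5: lower bound

Take $V$ as in Appendix A.3, now with standard Gaussian entries. Multiply it on the right by an orthogonal matrix determined by its first $k$ rows, so that $V=\binom T\Gamma$ with $T$ upper triangular. Then $T_{ll}\sim\chi_l$, the entries above the diagonal are standard normal, and $\Gamma$ is an $n\times k$ standard Gaussian matrix with columns $g_1,\dots,g_k$. W.h.p., for all $l$,
$$1/\log n\le T_{ll}\le l\log n,$$
and all other entries of $V$ are at most $\log n$ in absolute value.

For a set $N$ of $l$ rows of $\Gamma$, regress $g_l$ on $g_1,\dots,g_{l-1}$ over $N$. Write the residual as
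$$\Big(g_l+\sum_{j<l}\beta_jg_j\Big)\Big|_N=\Delta\xi,\qquad\Delta>0,\quad|\xi|=1.$$
Put $n'=\lfloor n/\log^{10}n\rfloor$.

**Lemma 6.** *W.h.p., for every $l\le k$ and each sign $\sigma$, some $N$ of size $l$ satisfies $\Delta\le\binom{n'}l^{-1}$ and, if $l\ge2$, also the following: $\sigma\beta_{l-1}\ge2\log^2n$, and the design matrix has least singular value at least $1/(l\log^3n)$.*

*Proof.* See Appendix B.6.

*The graph.* Choose $N_1,N_2,\dots$ in turn, with associated $\Delta_l$, $\xi_l$ and $\beta_{lj}$. At step $l\ge2$, use the sign opposite to that of $\langle g_l,\xi_{l-1}\rangle$. Take the lexicographically first admissible set, or a fixed set if there is none. Then $\xi_{l-1}$ depends only on $g_1,\dots,g_{l-1}$, so $\langle g_l,\xi_{l-1}\rangle$ is standard normal. W.h.p. its absolute value exceeds $1/(l^2\log n)$ for all $l$.

Let $G$ be the complete graph with the edges between $l$ and $N_l$ removed, for $l=1,\dots,k$. The vertex order $k,k-1,\dots,1$, followed by the rest, shows that $G\in\mathcal D_n$. Write
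$$Y=\hat\Sigma_G-S=\sum_{l\le k}(e_lu_l^\top+u_le_l^\top),\qquad u_l\text{ supported on }N_l.$$
With $V_j$ the columns of $V$, define
$$z_l=V_l+\sum_{j<l}\beta_{lj}V_j,\qquad q_l=z_l^\top Yz_l,\qquad s_l=\langle\xi_l,u_l\rangle,\qquad m_l=\max_{j\le l}|u_j|,$$
and $m_0=0$. Since $z_l\in\ker X$, we have $q_l=z_l^\top\hat\Sigma_Gz_l>0$.

Below, $P_l$ denotes a quantity $(l\log n)^C$. The $\beta_{lj}$ and the entries of $z_l$ are bounded by $P_l$. Since $\Delta_l\le n^{-l/2}$, we have $P_{l+1}\Delta_l\to0$ uniformly in $l$, for any fixed exponent.

*Induction.* We show that $s_l>0$ and
$$q_l+m_{l-1}+|u_l-s_l\xi_l|\le P_l\Delta_ls_l.\tag{6}$$
For $l=1$ this follows from $q_1=2T_{11}\Delta_1s_1$ and $u_1=s_1\xi_1$. For $l\ge2$,
$$q_l/2=T_{ll}\Delta_ls_l+z_l(l-1)\langle z_l,u_{l-1}\rangle+O(P_lm_{l-2}).$$
Here
$$z_l(l-1)=T_{l-1,l}+\beta_{l,l-1}T_{l-1,l-1},\qquad\langle z_l,\xi_{l-1}\rangle=\langle g_l,\xi_{l-1}\rangle+\beta_{l,l-1}\Delta_{l-1}.$$
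By our choice of sign, the product of these two numbers is at most $-1/P_l$. Using (6) at $l-1$, we get $m_{l-1}\le2s_{l-1}$ and
$$0<q_l/2\le T_{ll}\Delta_ls_l-s_{l-1}/P_l.$$
This shows that $s_l>0$ and bounds the first two terms of (6).

For $j<l$, we have $V_j^\top YV_j\le P_lm_{l-1}$ and
$$z_l^\top YV_j=T_{ll}\langle u_l,g_j\rangle+O(P_lm_{l-1}).$$
Cauchy–Schwarz for $Y$ on $\ker X$ now gives $|\langle u_l,g_j\rangle|\le P_l\Delta_ls_l$. The vector $u_l-s_l\xi_l$ is the projection of $u_l$ onto the column space of the design matrix, so the singular value bound controls the third term.

The induction hypothesis entered only through error terms of relative size $P_l\Delta_{l-1}=o(1)$. Thus the exponent in (6) does not grow with $l$.

*Conclusion.* By (6), $s_{l-1}\le P_l\Delta_ls_l$. Also $s_k\le p^2$, so $q_l\le p^2\prod_{j\ge l}P_j\Delta_j$. The vectors $z_1,\dots,z_k,e_{k+1},\dots,e_p$ have determinant $\prod T_{ll}$. Hadamard's inequality therefore gives
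$$\det\hat\Sigma_G\prod_{l\le k}T_{ll}^2\le\prod_{l\le k}q_l\prod_{i>k}S_{ii}.$$
Hence
$$\Lambda_G\ge\sum_{j\le k}j\log\binom{n'}j-O(n)\ge\frac{k^3}3\log\frac{n'}k-O(n)=\{\tfrac29\kappa^3+o(1)\}\,n\log n.\qquad∎$$

## Appendix B: Other proofs

### B.1 Proof of Lemma 1

Drop the subscript $G$, and let $t\le t'$. The map $\Omega\mapsto\hat\Omega+(t/t')(\Omega-\hat\Omega)$ sends the cone into itself. By convexity, it multiplies $\phi$ by at most $t/t'$. This gives the standard bounds for log-concave integrals,
$$(t/t')^dZ(t)\le Z(t')\le Z(t).$$
In particular, the posterior mean of $e^{t_1\phi/2}$ is at most $2^d$. Markov's inequality gives the tail bound.

Let $T=\operatorname{tr}(\hat\Sigma\Omega)$. Since $\log\det(\hat\Sigma\Omega)+p\le T$, we have $t_0\phi(t_1\Omega/t_0)\le t_1\phi(\Omega)+t_1T$. Rescaling $\Omega$ twice,
$$Z(t_0)\ge(t_1/t_0)^d\int e^{-t_1\phi-t_1T}\,d\Omega=(t_1/t_0)^d\,2^{-d-pt_1}Z(t_1).\qquad∎$$

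### B.2 Proof of Lemma 2

Let $m=\lceil(1-\epsilon)n\rceil$, and let $\sigma$ be the least singular value over all sets of $m$ columns of $X$. By (F2) and $\mathsf P(\chi^2_\nu\le s)\le s^{\nu/2}$, for $s<1$,
$$\mathsf P(\sigma^2<\lambda_0s/n)\le m\binom pm s^{\epsilon n/2}.$$
This tends to zero for $s=p^{-3/\epsilon}$. When $p\le2n$, it also does so for $s=p^{-1/4}$.

Fix $G\in\mathcal S_\epsilon$ and put $\Omega=\hat\Omega_G$. Let $H$ be the set of vertices of degree at least $m$, and $L$ its complement. Then $|H|\le2|G|/m\le m$, and each column of $\Omega$ indexed by $L$ has at most $m$ nonzero entries. Therefore
$$\sigma\|\Omega_{\cdot L}\|_F\le\|X\Omega\|_F,\qquad\sigma\|\Omega_{HH}\|_F\le\|X\Omega\|_F+\|X\|\,\|\Omega_{\cdot L}\|_F.$$
Hence $\|\Omega\|_F\le4\|X\|\sigma^{-2}\|X\Omega\|_F$. On the other hand,
$$\|X\Omega\|_F^2\le n\|\Omega\|\operatorname{tr}(S\Omega)\le np\|\Omega\|_F.$$
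Together these give $\|\Omega\|_F\le16np\|X\|^2\sigma^{-4}\le Cp^5s^{-2}\le p^b$. ∎

### B.3 Proof of Lemma 3

With $\bar\Omega=(\Omega+\Omega^\star)/2$, direct calculation gives
$$r(\Omega)+2n\rho(\Omega)=2r(\bar\Omega).$$
The set $\{\Omega\in\mathcal P_G:\|\Omega\|_F\le p^{b+2}\}$ has a $p^{-1}$-net with at most $(3p^{b+3})^{d_G}$ points. At each of them $\mathsf Ee^{r(\bar\Omega)}=1$. There are at most $p^{2s}$ graphs with $s$ edges. So w.h.p., $r(\bar\Omega)\le(b+5.5)d_G\log p$ at all net points of all graphs.

Since $\bar\Omega\succeq\lambda_0I/2$, (F1) shows that $\Omega\mapsto r(\bar\Omega)$ is $Cnp$-Lipschitz. Thus w.h.p.,
$$r(\Omega)+2n\rho(\Omega)\le(2b+12)d_G\log p\quad\text{whenever }\Omega\in\mathcal P_G,\ \|\Omega\|_F\le p^{b+2}.\tag{7}$$

By Lemma 1, $w(G^\star)\ge p^{-(a+2)d^\star}$. Three sets of graphs have negligible weight in comparison.

- Graphs outside $\mathcal S_\epsilon$ are negligible by hypothesis. Here we use $d^\star=o(n^2)$, which holds whenever that set is nonempty in our applications, since then $p\sim n$. In general, read the hypothesis of the lemma as including this requirement when $\mathcal G_n\not\subseteq\mathcal S_\epsilon$.
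- By Lemma 2 and (7), graphs in $\mathcal S_\epsilon$ with $s$ edges have total weight at most $p^{(2b+12)p-(a-2b-14)s}$. So those with $s>Md^\star$ are negligible for large $M$.
- Graphs with $\alpha r(\hat\Omega_G)<-(a+3)d^\star\log p$ are negligible, because $\sum_Gp^{-2|G|}\le e$.

For each remaining graph, $\phi_G\le4d_G/t_1$ with conditional probability at least $1-e^{-p}$. On this event $\operatorname{tr}(\hat\Sigma_G\Omega)\le2\phi_G+2p\le p^2$, so $\|\Omega\|_F\le p^{b+2}$. Also
$$r(\Omega)=r(\hat\Omega_G)-n\phi_G/2\ge-Cd^\star\log p.$$
Now (7) gives $n\rho(\Omega)\le Cd^\star\log p$. ∎

### B.4 Proof of Lemma 4

By Lemma 1, a graph with $\Lambda_G\le R+2|G|\log p/n$ has $w(G)\le p^{-2|G|}e^{nR/2+Cnp}$. The total weight of such graphs is $o(e^{nR})$.

For any other graph, on the event $\phi_G\le4d_G/t_1$,
$$\log\det\Omega\ge\Lambda_G-p-\phi_G\ge R/2.$$
This event has conditional probability at least $1-e^{-p}$. Finally, $\Omega+\Omega^\star\succeq\Omega$ gives $\rho(\Omega)\ge\frac14\log\det\Omega-Cp$. ∎

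### B.5 Proof of Lemma 5

In each $N_m$, call the two vertices before the semicolon *far* and the others *near*. Each $U_m$ is three-dimensional and projects onto the two far coordinates. So each perturbed space contains a unique line supported on the near vertices. For $m=1,2,3,4$, these lines are spanned by
$$\zeta_1=e_{v_1}-\nu_1e_{v_0}-\eta e_h,\qquad\zeta_2=e_{v_2}-\nu_2e_{v_0},\qquad\zeta_1'=e_{u_1}-\mu_1e_{u_0},\qquad\zeta_2'=e_{u_2}-\mu_2e_{u_0},$$
where all five coefficients tend to 1 as $\theta\to0$.

Each of these vectors extends to a basis of its perturbed space by two vectors $e_x+m_x$, one for each far vertex $x$. Here $m_x$ is supported on the near vertices and is close to $-e_{v_0}$ or $-e_{u_0}$, as appropriate.

(i) Let $\zeta$ be one of the four vectors, and let $x$ be a far vertex of its constraint. The only free pair among the near vertices is short, so $\zeta^\top Y\zeta\le4t$ and $|m_x^\top Y\zeta|\le Ct$. In particular, $\zeta_2$ proves the second assertion. Cauchy–Schwarz gives $|(e_x+m_x)^\top Y\zeta|\le C\sqrt{st}$. As $t\le s$, we conclude that $|(Y\zeta)_x|\le C\sqrt{st}$.

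For $i,j\in\{1,2\}$,
$$(Y\zeta_i')_{v_j}-(Y\zeta_j)_{u_i}=\nu_jY_{u_iv_0}-\mu_iY_{u_0v_j}+\eta Y_{u_1h}\mathbf 1\{i=j=1\}.$$
Multiply by $(-1)^{i+j}/(\mu_i\nu_j)$ and sum over $i$ and $j$. The first term on the right sums to zero over $j$, and the second sums to zero over $i$. This cancellation is exact *whatever the perturbed coefficients are*. What remains is $|\eta Y_{u_1h}|/(\mu_1\nu_1)\le C\sqrt{st}$.

(ii) Put $\mu_0=\nu_0=1$. Define $Y^0$ by
$$Y^0_{u_iv_j}=-\mu_i\nu_j\quad(0\le i,j\le2),\qquad Y^0_{u_1u_2}=Y^0_{v_1v_2}=-1,$$
with all other entries zero. The restriction of $Y^0$ to each $N_m$ annihilates the corresponding vector $\zeta$. On the other two basis vectors, its Gram matrix is close to $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. So on each perturbed space, $Y^0$ is positive semidefinite with kernel $\mathbb R\zeta$.

Let $Y^1$ have short entries $-t$, have $Y^1_{u_1h}=y$, and be zero elsewhere. Then $\zeta^\top Y^1\zeta>0$ for all four vectors. Hence $Y^1+\lambda Y^0$ is a solution for large $\lambda$, and it has the required entries. ∎

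### B.6 Proof of Lemma 6

We use a second moment argument, as in random number partitioning (Karmarkar et al., 1986). Take $\lfloor\log^{10}n\rfloor$ disjoint batches of $n'$ rows. Fix $l$, $\sigma$ and one batch. Put $\eta=\binom{n'}l^{-1}$, and let $M$ count the admissible sets in the batch.

*First moment.* For a fixed $N$, the variable $\Delta$ is half-normal and independent of the design matrix and the coefficients. For $l\ge2$, the coefficient $\beta_{l-1}$ is a standard normal divided by an independent $\chi_2$. So the sign condition has probability at least $c\log^{-4}n$. By (F2), the singular value condition fails with probability at most $\log^{-6}n$. Hence $\mathsf EM\ge c\log^{-4}n$.

*Second moment.* Let $N\ne N'$, and let $\xi'$ be the restriction of $\xi_N$ to $N\setminus N'$. Integrating first over the entries of $g_l$ on $N\setminus N'$ gives
$$\mathsf P(\Delta_N\le\eta,\ \Delta_{N'}\le\eta)\le\eta\,\mathsf E\min\{1,\eta/|\xi'|\}.$$
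Up to sign, $\xi_N$ is determined by $g_1,\dots,g_{l-1}$ and is uniform on the sphere.

If $|N\cap N'|<l/2$, then $\mathsf E|\xi'|^{-1}\le C$, so the bound is $C\eta^2$. In all cases it is at most $C\eta^2\sqrt l\log(1/\eta)$, using a single coordinate of $\xi'$. The mean overlap of two sets is $l^2/n'$, so at most a fraction $2l/n'$ of the pairs have $|N\cap N'|\ge l/2$. Therefore
$$\mathsf EM^2\le C+Cl^{5/2}\log n/n'\le C.$$

So each batch succeeds with probability at least $c\log^{-8}n$. The batches are independent, so all of them fail with probability at most $e^{-c\log^2n}$. A union bound over $l$ and $\sigma$ completes the proof. ∎
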